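\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\operatorname{OT}_\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Short Proofs for Generative\\ Distributionally Robust Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative distributionally robust optimization (GDRO) protects a decision
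against generators that lie within a Sinkhorn radius of a nominal sampler.
Zhang, Li and Jin proved a joint convergence bound for its primal--dual
algorithm, and showed that the radius controls the change in any Lipschitz
loss. We give short, self-contained proofs of both theorems, with the same
hypotheses and constants. The algorithm is subgradient descent on one jointly
convex function, and a single choice of comparison point gives the whole
convergence bound. No inner convergence theorem, constraint-violation lemma or
Wasserstein comparison is needed. The same argument shows that the
nonvanishing term in the bound is intrinsic to the algorithm and that its
constant is optimal.
\end{abstract}

\section{Introduction}

A decision computed from the samples of a conditional generator inherits the
errors of that generator. GDRO \citep{zhang2026} guards against them by letting
an adversary substitute another generator, whose output law must stay within
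Sinkhorn divergence $\rho$ of the nominal one. Its theory has two main results.
The \emph{joint convergence theorem} \citep[Theorem~3.7]{zhang2026}, in which
the analysis culminates, bounds the robust loss of the computed decision. The
\emph{decision alignment theorem} \citep[Theorem~3.2]{zhang2026} bounds the
effect of an admissible adversary on the population loss.

The original convergence proof follows the adversarial iterates. One regret
estimate shows that they are nearly optimal on average. A second shows that
they are nearly feasible on average. A chain of Wasserstein inequalities then
converts their infeasibility into an error in the outer subgradient.

We follow the decision and the multiplier instead. The dual function is convex
in this pair, and every adversarial iterate, feasible or not, supplies an
\emph{exact} subgradient of it. Thus the constraint violation never has to be
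estimated. It remains only to bound the dual function at one point.

The original proofs of both theorems also invoke Theorem~1 of
\citet{feydy2019}, which carries most of the difficulty of decision alignment.
That result is proved through strong duality, continuity and differentiability
of entropic transport, and strict convexity of the Sinkhorn negentropy. We
replace it by one lemma, proved directly from the definition of the divergence.

\paragraph{Relation to prior work.}
The tools used here are known. Descent on a dual objective that is jointly
convex in decision and multiplier is familiar in transport-based robust
optimization \citep{blanchet2018}, where strong duality holds; we use only weak
duality. The telescoping estimate is the usual one
\citep{zinkevich2003,nedic2009}. The entropy bound $\eps\log M$ and the tangent
bound for the square root already appear in \citet{zhang2026}. The
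constraint-violation argument that we avoid comes from \citet{mahdavi2012} and
\citet{wen2026}. Table~\ref{tab:comparison} compares the two convergence proofs.

The kernel lower bound in Lemma~\ref{lem:sinkhorn} is due to
\citet{sejourne2019}; see also \citet[Proposition~7]{sejourne2022}. Its change
of variables appears in \citet[Proposition~3]{feydy2019} and is developed by
\citet{lavenant2024}. Constructing such scalings by optimization is classical
\citep{idel2016}. These works are the closest to our proof of decision
alignment. We economize by bounding self-transport with an explicit coupling,
whose optimality is never needed, and by taking limits in the new variables,
which makes continuity of the divergence unnecessary.
\citet[Theorem~6.4]{feng2026} bounds $W_2^2$ by the Sinkhorn divergence without
a support condition, but with an additive term that persists at fixed $\eps$.

\begin{table}[ht]
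\centering
\caption{Ingredients of the joint convergence proof.}
\label{tab:comparison}
\small
\begin{tabular}{lcc}
\toprule
Ingredient & \citet{zhang2026} & This paper\\
\midrule
Telescoping estimates & three & two\\
Inner convergence theorem & used & not used\\
Average constraint slack lemma & used & not used\\
Optimal permutation coupling, $W_1$ triangle inequality & used & not used\\
Nonnegativity of $S_\eps$ & cited & proved\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[itemsep=2pt]
\item We prove joint convergence in three short steps, with the original
constants (Theorem~\ref{thm:joint}).
\item We prove decision alignment without the duality or regularity theory of
entropic transport (Theorem~\ref{thm:alignment}).
\item We obtain two by-products, neither of which is needed for the theorems.
The residual in the convergence bound is sharp, which settles a point left open
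in \citet[Remark~3.8]{zhang2026}, and the alignment modulus has an explicit rate
(Section~\ref{sec:consequences}).
\end{itemize}

\section{Generative Distributionally Robust Optimization}

We recall the model of \citet{zhang2026}. The decision context is fixed and
omitted from the notation.

\subsection{Population Formulation}

Let $f(w,y)$ be the loss of a decision $w\in\cW\subset\mathbb R^d$ at an outcome
$y\in\mathcal Y\subseteq\mathbb R^n$. The nominal generator has output law
$P_0$, and the adversarial generators have output laws $Q_\psi$, $\psi\in\Psi$.
Fix $\eps,\rho>0$. For a coupling $\pi$ of two laws $P$ and $Q$, put
\[
\mathcal C(\pi):=\int\|y-y'\|^2\dd\pi+\eps\operatorname{KL}(\pi\,\|\,P\otimes Q).
\]
Entropic transport and the Sinkhorn divergence are
\[
\OT(P,Q):=\inf_\pi\mathcal C(\pi),\qquad
S_\eps(P,Q):=\OT(P,Q)-\tfrac12\OT(P,P)-\tfrac12\OT(Q,Q).
\]
GDRO minimizes over $w$ the supremum of $\E_{Q_\psi}f(w,Y)$ subject to
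$S_\eps(Q_\psi,P_0)\le\rho$.

\subsection{Empirical Approximation}

Fix $M$ nominal samples and $M$ adversarial latent draws. They give equally
weighted $M$-point laws $\widehat P_0$ and $\widehat Q_\psi$. Write
\[
F(w,\psi):=\E_{\widehat Q_\psi}f(w,Y),\qquad
F_0(w):=\E_{\widehat P_0}f(w,Y),\qquad
s(\psi):=S_\eps(\widehat Q_\psi,\widehat P_0).
\]
The robust objective and its optimal value are
\[
\phi(w):=\max_{\psi:\,s(\psi)\le\rho}F(w,\psi),\qquad
\phi^*:=\min_{w\in\cW}\phi(w)=\phi(w^*).
\]
As in the original, some $\psi$ is feasible and these optima are attained.

\subsection{Primal--Dual Optimization}

For $\mu\ge0$, define the dual function and the dual value by
\begin{equation}\label{eq:dual}
\cQ(w,\mu):=\sup_{\psi\in\Psi}\bigl\{F(w,\psi)+\mu(\rho-s(\psi))\bigr\},
\qquad q(w):=\inf_{\mu\ge0}\cQ(w,\mu).
\end{equation}
Restricting the supremum to feasible $\psi$ shows that $\phi\le q$.

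The algorithm starts at $w_1\in\cW$ and runs $T$ rounds of $K$ steps. Round $t$
resets the multiplier to $\mu_{t,1}=\mu^{(1)}>0$. At step $k$, the exact inner
oracle assumed in the original theorem returns a maximizer $\psi_{t,k}$
in~\eqref{eq:dual} at $(w_t,\mu_{t,k})$. With
$g_{t,k}\in\partial_wF(w_t,\psi_{t,k})$ and $d_{t,k}:=\rho-s(\psi_{t,k})$, the
updates are
\begin{equation}\label{eq:updates}
\mu_{t,k+1}=[\mu_{t,k}-\eta_\mu d_{t,k}]_+,\qquad
w_{t+1}=\Pi_{\cW}\Bigl(w_t-\frac{\eta_w}{K}\sum_{k=1}^K g_{t,k}\Bigr),
\end{equation}
where $\Pi$ denotes Euclidean projection. The output is
$\bar w:=T^{-1}\sum_{t=1}^Tw_t$.

\section{Theoretical Analysis}

We state one lemma, the two theorems, and two consequences of their proofs.
Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Setup}

Let $\ball\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin,
and let $\mathcal P_R$ be the set of probability laws on it.

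\paragraph{Standing assumptions.}
\begin{itemize}[leftmargin=3em,itemsep=1pt]
\item[(A1)] For each $w\in\cW$, the function $f(w,\cdot)$ is $L_f$-Lipschitz.
\item[(A2)] The set $\cW$ is compact and convex, of diameter $D_{\cW}$.
\item[(A3)] Generator outputs lie in $\ball$, so that
$P_0,Q_\psi,\widehat P_0,\widehat Q_\psi\in\mathcal P_R$.
\end{itemize}

\paragraph{Notation.}
Put $\gamma_M:=\eps\log M$, $B:=\max\{\rho,4R^2\}$ and
$\kappa(y,y'):=e^{-\|y-y'\|^2/\eps}$. For finite signed measures $a,b$ on
$\ball$, let
\[
U_a(y):=\int\kappa(y,y')\dd a(y'),\qquad
\langle a,b\rangle_\kappa:=\int U_a\dd b,\qquad
\widetilde a(\xi):=\int e^{i\xi\cdot y}\dd a(y).
\]
If $Z\sim\mathcal N(0,(2/\eps)I_n)$, then $\kappa(y,y')=\E e^{iZ\cdot(y-y')}$,
so $\|a\|_\kappa^2:=\langle a,a\rangle_\kappa=\E|\widetilde a(Z)|^2$. Since the
continuous function $\widetilde a$ determines $a$, this defines a norm.

\subsection{Sinkhorn Bound and Decision Alignment}

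Call a finite nonnegative measure $a$ on $\ball$ a \emph{scaling} of
$P\in\mathcal P_R$ if $\mathrm dP=U_a\dd a$. Then $\|a\|_\kappa=1$. Since
$\kappa\ge e^{-4R^2/\eps}$ on $\ball^2$, it follows that
\begin{equation}\label{eq:mass}
a(\ball)\le e^{2R^2/\eps}.
\end{equation}

\begin{lemma}[Sinkhorn bounds]\label{lem:sinkhorn}
Every law in $\mathcal P_R$ has a scaling. If $a$ and $b$ are scalings of $P$
and $Q$, then
\[
0\le\frac\eps2\|a-b\|_\kappa^2\le S_\eps(P,Q)\le4R^2.
\]
\end{lemma}

Let $W_1(P,Q):=\inf_\pi\int\|y-y'\|\dd\pi$, the infimum being over couplings.
For $r\ge0$, set
\[
\omega_{\eps,R}(r):=\sup\{W_1(P,Q):P,Q\in\mathcal P_R,\ S_\eps(P,Q)\le r\}.
\]

\begin{theorem}[Population decision alignment]\label{thm:alignment}
The modulus $\omega_{\eps,R}$ is finite, is nondecreasing, and tends to $0$ as
$r\downarrow0$. If \textup{(A1)--(A3)} hold and $S_\eps(Q_\psi,P_0)\le\rho$, then
\[
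\bigl|\E_{Q_\psi}f(w,Y)-\E_{P_0}f(w,Y)\bigr|\le L_f\,\omega_{\eps,R}(\rho)
\qquad\text{for all }w\in\cW.
\]
\end{theorem}

\begin{proof}[Proof sketch]
When the divergence tends to zero, the two scalings have a common limit along a
subsequence. A law is an explicit continuous function of its scaling, so the two
laws have a common limit too. See Appendix~\ref{app:alignment}.
\end{proof}

\subsection{Joint Convergence}

The original theorem has two further hypotheses.

\begin{assumption}[Outer convexity]\label{ass:convex}
Each $f(\cdot,y)$ is convex, and $\|g_{t,k}\|\le G_w$ for all $t,k$.
\end{assumption}

\begin{assumption}[Dual regularity]\label{ass:dual}
Each $\cQ(w,\cdot)$ has a minimizer $\mu^*(w)\ge0$, chosen so that
$\overline\mu^*:=\sup_{w\in\cW}\mu^*(w)$ is finite.
\end{assumption}

Fix any $\mu_C>\overline\mu^*$ and define
\[
h(\lambda):=B\Bigl(\frac{\mu^{(1)}}2+\frac{(\lambda-\mu^{(1)})^2}{2\mu^{(1)}}\Bigr),
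\qquad C_K:=\frac{h(\mu_C)}{\mu_C-\overline\mu^*}.
\]
This is exactly the constant $C_K$ of \citet{zhang2026}.

\begin{theorem}[Joint convergence]\label{thm:joint}
Suppose that \textup{(A1)--(A3)} and Assumptions~\ref{ass:convex}
and~\ref{ass:dual} hold. With step sizes $\eta_w=D_{\cW}/(G_w\sqrt T)$ and
$\eta_\mu=\mu^{(1)}/(B\sqrt K)$, the output of~\eqref{eq:updates} satisfies
\[
\phi(\bar w)-\phi^*\le
\frac{D_{\cW}G_w}{\sqrt T}+\frac{B\mu^{(1)}}{\sqrt K}
+\frac{L_fC_K}{2\sqrt{(\rho+\gamma_M)K}}+2L_f\sqrt{\rho+\gamma_M}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The pair $(g_{t,k},d_{t,k})$ is a subgradient of $\cQ$. Telescoping gives, for
all $u\in\cW$ and $\lambda\ge0$,
\begin{equation}\label{eq:descent}
\phi(\bar w)\le q(\bar w)\le
\cQ(u,\lambda)+\frac{D_{\cW}G_w}{\sqrt T}+\frac{h(\lambda)}{\sqrt K}.
\end{equation}
Take $u=w^*$, and let $\lambda$ be the smaller of $\mu^*(w^*)$ and
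$\lambda_0:=L_f/(2\sqrt{\rho+\gamma_M})$. See Appendix~\ref{app:joint}.
\end{proof}

\begin{remark}[Interpretation]\label{rem:interpretation}
Dual regularity serves only to recover the constant $C_K$. Without it, the
choice $\lambda=\lambda_0$ gives the same bound with $h(\lambda_0)/\sqrt K$ in
place of the two middle terms. Also, since $(u,\lambda)$ is arbitrary,
\eqref{eq:descent} gives $q(\bar w)\to\inf_{\cW}q$ as $T,K\to\infty$. The
algorithm therefore minimizes the dual value, and
$\phi(\bar w)\to\phi^*$ whenever there is no duality gap at $w^*$.
\end{remark}

\subsection{Further Consequences}\label{sec:consequences}

When there is a duality gap, the minimizers of $q$ and $\phi$ can differ enough
to account for the whole last term of Theorem~\ref{thm:joint}.

\begin{proposition}[Sharp residual]\label{prop:sharp}
For every $c<2$, there is an instance satisfying the hypotheses of
Theorem~\ref{thm:joint} in which
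$\lim_{T,K\to\infty}(\phi(\bar w)-\phi^*)>c\,L_f\sqrt{\rho+\gamma_M}$.
\end{proposition}

The compactness step in Theorem~\ref{thm:alignment} can be made quantitative.

\begin{proposition}[Alignment rate]\label{prop:rate}
For fixed $n$, $R$ and $\eps$, we have
$\omega_{\eps,R}(r)=O\bigl((\log(1/r))^{-1/2}\bigr)$ as $r\downarrow0$.
\end{proposition}

\section{Conclusion}

The convergence guarantee for GDRO is the classical subgradient estimate for its
dual function, evaluated at one point. This view removes the separate analysis
of the inner loop and identifies the limiting error as the effect of a duality
gap. Decision alignment follows from a single kernel inequality. Like the
original analysis, ours assumes an exact inner oracle.

\appendix

\section{Proofs}\label{app:proofs}

We use three textbook facts about nonnegative measures on the compact ball
$\ball$. A sequence of bounded mass has a weakly convergent subsequence.
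Products of weakly convergent sequences converge weakly. The distance $W_1$
metrizes weak convergence on $\mathcal P_R$ \citep[Theorem~6.9]{villani2009}.

\subsection{Proof of Lemma~\ref{lem:sinkhorn}}

\begin{proof}
\textbf{Existence.}
Over nonzero finite nonnegative measures on $\ball$, maximize
\[
J(a):=\int\log U_a\dd P-\tfrac12\|a\|_\kappa^2.
\]
If $a$ has mass $m$, then $e^{-4R^2/\eps}m\le U_a\le m$ on $\ball$. Hence $J$ is
weakly continuous, by dominated convergence in its first term. Also
$J(a)\le\log m-\frac12e^{-4R^2/\eps}m^2$, which tends to $-\infty$ as $m\to0$ or
$m\to\infty$. So a maximizer $a$ exists. Put $\mathrm da':=\mathrm dP/U_a$. Then
\[
0\ge\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}J\bigl(a+t(a'-a)\bigr)
=\langle a'-a,a'\rangle_\kappa-\langle a'-a,a\rangle_\kappa=\|a'-a\|_\kappa^2.
\]
Thus $a=a'$, which says that $a$ is a scaling of $P$.

\textbf{Bounds.}
The measure $\kappa\cdot(a\otimes a)$ couples $P$ with itself and has density
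$\kappa(y,y')/(U_a(y)U_a(y'))$ with respect to $P\otimes P$. Evaluating
$\mathcal C$ on it, and doing the same for $Q$, gives
\[
\tfrac12\OT(P,P)\le-\eps\int\log U_a\dd P,\qquad
\tfrac12\OT(Q,Q)\le-\eps\int\log U_b\dd Q.
\]
Let $\pi$ be a coupling of $P$ and $Q$ with finite cost, and let $p$ be its
density with respect to $P\otimes Q$. Using $-\log z\ge1-z$ and
$\|a\|_\kappa=\|b\|_\kappa=1$, we obtain
\begin{align*}
\mathcal C(\pi)-\tfrac12\OT(P,P)-\tfrac12\OT(Q,Q)
&\ge-\eps\int\log\frac{\kappa(y,y')}{p(y,y')U_a(y)U_b(y')}\dd\pi\\
&\ge\eps\bigl(1-\langle a,b\rangle_\kappa\bigr)=\frac\eps2\|a-b\|_\kappa^2.
\end{align*}
The infimum over $\pi$ gives the lower bound. Finally, $\OT\ge0$ gives
$S_\eps(P,Q)\le\mathcal C(P\otimes Q)\le4R^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alignment}}\label{app:alignment}

\begin{proof}
By definition, $\omega_{\eps,R}$ is nondecreasing with values in $[0,2R]$. The
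loss bound follows by integrating $|f(w,y)-f(w,y')|\le L_f\|y-y'\|$ against
couplings of $Q_\psi$ and $P_0$.

Suppose that $S_\eps(P_j,Q_j)\to0$ while $W_1(P_j,Q_j)\ge\delta>0$.
By~\eqref{eq:mass}, scalings $a_j,b_j$ of $P_j,Q_j$ converge weakly along a
subsequence to some $a,b$. Lemma~\ref{lem:sinkhorn} gives
$\|a-b\|_\kappa=\lim\|a_j-b_j\|_\kappa=0$, so $a=b$. Now $P_j$ and $Q_j$ are the
first marginals of $\kappa\cdot(a_j\otimes a_j)$ and
$\kappa\cdot(b_j\otimes b_j)$. They therefore have the same weak limit, and
$W_1(P_j,Q_j)\to0$ along the subsequence, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

\begin{proof}
\textbf{Descent.}
Consider steps $z_{j+1}=\Pi(z_j-\eta v_j)$ with $\|v_j\|\le\Gamma$, projected
onto a closed convex set containing $z$. Summing
$\|z_{j+1}-z\|^2\le\|z_j-z\|^2-2\eta\langle v_j,z_j-z\rangle+\eta^2\Gamma^2$
gives
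\begin{equation}\label{eq:telescope}
\frac1N\sum_{j=1}^N\langle v_j,z_j-z\rangle
\le\frac{\|z_1-z\|^2}{2\eta N}+\frac{\eta\Gamma^2}2.
\end{equation}
The function $\cQ$ is a supremum of convex functions of $(w,\mu)$, and the one
indexed by $\psi_{t,k}$ attains the supremum at $(w_t,\mu_{t,k})$. Hence $\cQ$
is convex and, for $u\in\cW$ and $\lambda\ge0$,
\[
\cQ(w_t,\mu_{t,k})\le\cQ(u,\lambda)
+\langle g_{t,k},w_t-u\rangle+d_{t,k}(\mu_{t,k}-\lambda).
\]
Average over $t$ and $k$. By convexity, the left side averages to at least
$q(\bar w)$. By~\eqref{eq:telescope} for the decisions, the second term on the
right averages to at most $D_{\cW}G_w/\sqrt T$. Lemma~\ref{lem:sinkhorn} gives
$|d_{t,k}|\le B$, so by~\eqref{eq:telescope} for the multipliers of each round,
the third averages to at most $h(\lambda)/\sqrt K$. This
proves~\eqref{eq:descent}.

\textbf{The dual function at $\lambda_0$.}
Put $\tau:=\sqrt{\rho+\gamma_M}$, so that $\lambda_0=L_f/(2\tau)$. The diagonal
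coupling of a law with at most $M$ atoms costs $\eps$ times its entropy, hence
at most $\gamma_M$. Thus
$\OT(\widehat Q_\psi,\widehat P_0)\le s(\psi)+\gamma_M$. By (A1) and
Cauchy--Schwarz, $|F(w,\psi)-F_0(w)|\le L_f\sqrt{\mathcal C(\pi)}$ for every
coupling $\pi$ of these two laws. So for every $\psi\in\Psi$, feasible or not,
\[
|F(w,\psi)-F_0(w)|\le L_f\sqrt{s(\psi)+\gamma_M}
\le L_f\tau+\lambda_0\bigl(s(\psi)-\rho\bigr),
\]
where the last step bounds the square root by its tangent at $\tau^2$. Applying
this first to all $\psi$ and then to one feasible $\psi$ yields
\begin{equation}\label{eq:gap}
\cQ(w,\lambda_0)\le F_0(w)+L_f\tau\le\phi(w)+2L_f\tau.
\end{equation}

\textbf{The comparison point.}
Take $u=w^*$ and $\lambda=\min\{\lambda_0,\mu^*(w^*)\}$. Either
$\lambda=\lambda_0$ or $\lambda$ minimizes $\cQ(w^*,\cdot)$. In both cases
\eqref{eq:gap} gives $\cQ(w^*,\lambda)\le\phi^*+2L_f\tau$. Since $h$ is convex
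and nonnegative, and $0\le\lambda<\mu_C$,
\[
h(\lambda)\le h(0)+\frac{\lambda}{\mu_C}h(\mu_C)\le B\mu^{(1)}+\lambda_0C_K.
\]
Substituting these two bounds into~\eqref{eq:descent} proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Take $n=M=\rho=1$, $R=2$, $\cW=[0,1]$ and $\theta\in(0,\frac12)$. The nominal
generator always outputs $0$. There are two adversarial generators, with
constant outputs $y_-=-\sqrt{1-\theta}$ and $y_+=\sqrt{1+\theta^2}$. Put
$\ell:=y_+-y_-$ and
\[
f(w,y):=\ell(1-2\theta)w+(1-w)(y-y_-).
\]
Then $\gamma_M=0$, the loss is affine in $w$, and we may take $L_f=1$ and
$G_w=\ell$. Since $S_\eps(\delta_y,\delta_0)=y^2$, only $y_-$ is feasible. Hence
$\phi(w)=\ell(1-2\theta)w$, $\phi^*=0$, and
\[
\cQ(w,\mu)=\phi(w)+\max\{\theta\mu,\ \ell(1-w)-\theta^2\mu\}.
\]
The minimizer $\mu^*(w)=\ell(1-w)/(\theta+\theta^2)$ is bounded, so
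Assumption~\ref{ass:dual} holds, and
\[
q(w)=\ell(1-2\theta)w+\frac{\ell(1-w)}{1+\theta}.
\]
This affine function is strictly decreasing, because $(1-2\theta)(1+\theta)<1$.
Remark~\ref{rem:interpretation} therefore gives $\bar w\to1$, so
$\phi(\bar w)-\phi^*\to\ell(1-2\theta)$. As $\theta\downarrow0$, this limit
tends to $2=2L_f\sqrt{\rho+\gamma_M}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
Below, $C$ denotes constants depending only on $n$, $R$ and $\eps$. Let
$S_\eps(P,Q)\le r<1$, let $a,b$ be scalings of $P,Q$, and put
$\Delta:=\widetilde a-\widetilde b$. Lemma~\ref{lem:sinkhorn} gives
$\E|\Delta(Z)|^2\le2r/\eps$. The scaling equation gives
$\widetilde P(\xi)=\E[\widetilde a(Z+\xi)\overline{\widetilde a(Z)}]$, and
likewise for $Q$. The density of the law of $Z+\xi$ with respect to that of $Z$
has second moment $e^{\eps\|\xi\|^2/2}$. By~\eqref{eq:mass} and Cauchy--Schwarz,
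\begin{equation}\label{eq:fourier}
|\widetilde P(\xi)-\widetilde Q(\xi)|
\le e^{2R^2/\eps}\bigl(\E|\Delta(Z+\xi)|+\E|\Delta(Z)|\bigr)
\le Ce^{\eps\|\xi\|^2/4}\sqrt r.
\end{equation}

By Kantorovich--Rubinstein duality \citep[Remark~6.5]{villani2009}, $W_1(P,Q)$
is the supremum of $\int g\dd(P-Q)$ over $1$-Lipschitz $g$ on $\mathbb R^n$ with
$g(0)=0$. Clip $g$ between $\pm(2R-\|y\|)_+$. This keeps it $1$-Lipschitz,
leaves it unchanged on $\ball$, and ensures $\|g\|_{L^1}\le C$. Fix a Schwartz
probability density $\chi$ whose Fourier transform is supported in the unit
ball, and put $\chi_\Lambda(y):=\Lambda^n\chi(\Lambda y)$. Then
$\|g-g*\chi_\Lambda\|_\infty\le C/\Lambda$. The Fourier transform of
$g*\chi_\Lambda$ is bounded by $C$ and vanishes for $\|\xi\|>\Lambda$. Fourier
inversion and~\eqref{eq:fourier} now give
\[
W_1(P,Q)\le\frac C\Lambda+C\Lambda^ne^{\eps\Lambda^2/4}\sqrt r.
\]
Choose $\Lambda^2=\eps^{-1}\log(1/r)$. The second term becomes
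$C\Lambda^nr^{1/4}$, which is $o(1/\Lambda)$ as $r\downarrow0$.
\end{proof}

\end{document}
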